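# Adversarial Losses Cost at Most a Factor $O(d^{1/4})$ More than i.i.d Losses When the Loss Set is Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimisation with i.i.d losses, the gap between expected regret and pseudo-regret does not depend on the algorithm. In the worst case it grows like $\sqrt T$, as does the regret against an adversary. We determine how far apart these two quantities can be in $\mathbb R^d$. With full information, on any compact convex domain and any compact convex symmetric set of loss vectors, the minimax adversarial regret is at most $O(d^{1/4})$ times the worst-case i.i.d gap. The order $d^{1/4}$ is attained by a problem where Follow-The-Leader has expected regret $O(\sqrt T)$ on every i.i.d sequence, while an adversary forces regret $\Omega(d^{1/4}\sqrt T)$ for all $T\ge\sqrt d$. The same separation holds up to a factor $\sqrt{\log d}$ when the domain and loss set are the unit balls of dual norms. It follows that the largest ratio between the martingale and Rademacher type 2 constants of a $d$-dimensional normed space is $d^{1/4}$, up to a factor $O(\sqrt{\log d})$.

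**Keywords:** online optimisation, regret, martingale type

## 1. Introduction

Consider online linear optimisation with full information. On turn $t$ the player picks $x_t$ from a domain $X\subset\mathbb R^d$, sees a loss vector $\ell_t$ from a known set $\mathcal L\subset\mathbb R^d$, and pays $\ell_t\cdot x_t$. The *regret* $R_T$ compares the total payment to that of the best action in hindsight. For i.i.d losses there is also the *pseudo-regret* $\overline R_T$, which compares the expected payment to that of the best action for the mean loss vector.

Anderson and Leith (2022) study the gap $\mathbb E[R_T]-\overline R_T$. It is the same for every algorithm, so it bounds every algorithm's expected regret from below. They show that it vanishes on a polytope with a unique optimal action, and that ties can raise it to $\Omega(\sqrt T)$, which is the adversarial rate. They also point out that for smooth norms their upper bound extends from i.i.d to martingale losses.

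These observations suggest that an adversary can do little that i.i.d noise cannot. For the Euclidean ball and for prediction with expert advice this is true, including the dependence on the dimension, and the optimal lower bounds are proved by computing the gap of an i.i.d sequence. We ask how much this method can lose in a general geometry.

Write $G_T$ for the largest gap over i.i.d sequences in $\mathcal L$, and $V_T$ for the minimax regret against arbitrary sequences. Assume $X$ and $\mathcal L$ are compact and convex, that $\mathcal L=-\mathcal L$, and that the losses of any two actions differ by at most $D$. Theorem 2 says
$$V_T\le C\sqrt{D\,G_T\sqrt{dT}}\le C'd^{1/4}G_T .$$

Most of the work goes into showing that this cannot be improved.

- Theorem 3 attains the ratio $d^{1/4}$ up to a constant. It also shows that the first inequality, together with the trivial bound $V_T\le DT$, is tight over the whole range of $d$, $T$ and $G_T$.
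- Theorem 4 attains the ratio $d^{1/4}/\sqrt{\log d}$ in the standard setting $\|\ell_t\|\le1$, $\|x_t\|_*\le1$, for a suitable norm.
- Theorem 5 shows that without symmetry the ratio can reach $\sqrt{d/\log d}$.

In the first two examples Follow-The-Leader does well on every i.i.d sequence. So they separate the stochastic and adversarial problems themselves, and not only one method of proving lower bounds.

### 1.1 Previous Comparisons of i.i.d and Adversarial Regret

Abernethy et al. (2009) write $V_T$ as a supremum over random loss sequences. Restricting their formula to i.i.d sequences gives $G_T$. They observe that the restriction costs a constant factor in some problems and more in others. Rakhlin et al. (2015) develop the sequential complexity measures that govern $V_T$. Srebro et al. (2011) relate $V_T$ to martingale type and, building on Pisier (1975), prove that mirror descent is nearly optimal in general symmetric geometries. The i.i.d problem is governed by Rademacher type.

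The classical example separating the two settings is the class of thresholds (Littlestone, 1988). Thresholds on $d$ points give a linear problem in $\mathbb R^d$ with $V_T/G_T$ of order $\sqrt{\log d}$. For dual norm balls the ratio is unbounded, because there are nonreflexive Banach spaces of type 2 (James, 1978; Pisier and Xu, 1987). The usual way to extract an adversary with $n$ stages from these examples uses about $2^n$ dimensions. In the other direction, John's theorem and gradient descent give $V_T\le O(\sqrt d)\,G_T$ for symmetric loss sets.

We know of no earlier polynomial separation for symmetric loss sets, and no earlier general bound below $\sqrt d$. Our examples can be viewed as random projections, in the manner of Johnson and Lindenstrauss (1984), of a binary tree of the kind used by James (1974). The difficulty is to show that $n^2$ dimensions suffice for a tree of depth $n$, even though the i.i.d distribution is chosen after the projection.

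## 2. Notation

We write $\|\cdot\|_2$ for the Euclidean norm. For a positive semidefinite matrix $A$ we write $\|x\|_A^2=x^\top Ax$. The letters $c,C,C'$ denote positive absolute constants that may change between occurrences. The variables $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

**Assumption 1** The domain $X\subset\mathbb R^d$ and the loss set $\mathcal L\subset\mathbb R^d$ are nonempty, compact and convex.

**Assumption 2** The loss set is symmetric, meaning $\mathcal L=-\mathcal L$.

Both assumptions hold throughout, except that Section 5.3 drops the second. Define
$$h(v)=\max_{x\in X}v\cdot x,\qquad D=\max\{\ell\cdot(x-y):\ell\in\mathcal L,\ x,y\in X\}.$$
The regret is $R_T=\sum_{t\le T}\ell_t\cdot x_t-\min_{x\in X}\sum_{t\le T}\ell_t\cdot x$. For i.i.d losses with mean $\overline\ell$, the pseudo-regret is $\overline R_T=\mathbb E\sum_{t\le T}\ell_t\cdot x_t-T\min_{x\in X}\overline\ell\cdot x$. The worst-case gap is therefore
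$$G_T=\sup\Big(T\min_{x\in X}\overline\ell\cdot x-\mathbb E\min_{x\in X}\sum_{t=1}^T\ell_t\cdot x\Big),$$
where the supremum is over i.i.d sequences in $\mathcal L$.

Let $V_T$ be the minimax regret over all sequences in $\mathcal L$, and $V_T^{\rm iid}$ the minimax expected regret over i.i.d sequences. Pseudo-regret is nonnegative, so
$$G_T\le V_T^{\rm iid}\le V_T .$$

We also use
$$K_T=\max_{v_1,\dots,v_T\in\mathcal L}\mathbb E\,h\Big(\sum_{t=1}^T\varepsilon_tv_t\Big),\qquad M_T=\sup\mathbb E\,h\Big(\sum_{t=1}^T\xi_t\Big),$$
where the supremum is over martingale difference sequences with values in $\mathcal L$. Translating $X$ does not change $D$, $G_T$, $V_T$, $K_T$ or $M_T$.

## 3. Preliminaries

The three lemmas in this section are standard. Their proofs are short, so we include them.

**Lemma 1** We have $M_T\le V_T\le2M_T$.

**Proof** Theorem 1 of Abernethy et al. (2009) says
$$V_T=\sup\mathbb E\Big[\sum_{t=1}^T\min_{x\in X}\overline\ell_t\cdot x-\min_{x\in X}\sum_{t=1}^T\ell_t\cdot x\Big].$$
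Here the supremum is over all random sequences in $\mathcal L$, and $\overline\ell_t=\mathbb E[\ell_t\mid\ell_1,\dots,\ell_{t-1}]$. Taking $\ell_t=-\xi_t$ gives the first inequality. For the second, the expression in brackets is at most $h(\sum_t(\overline\ell_t-\ell_t))$, and the martingale differences $\overline\ell_t-\ell_t$ lie in $2\mathcal L$. ■

Below we use Khintchine's inequality in the form $\mathbb E|\varepsilon_1+\dots+\varepsilon_q|\ge\sqrt{q/2}$.

**Lemma 2** We have $K_T/2\le G_T\le2K_T$ and $K_T\ge D\sqrt T/3$. If $K_t\le\rho\sqrt t$ for all $t$, then Follow-The-Leader has $\mathbb E[R_T]\le8\rho\sqrt T$ on every i.i.d sequence in $\mathcal L$.

**Proof** Write $L_t=\ell_1+\dots+\ell_t$. Symmetrisation gives $\mathbb E\,h(t\overline\ell-L_t)\le2K_t$. At $t=T$ the left side bounds the gap, so $G_T\le2K_T$.

Conversely, fix $v_1,\dots,v_T\in\mathcal L$ and let $\ell_t=-\varepsilon_tv_{I_t}$, where the indices $I_t$ are independent and uniform. The gap is $\mathbb E\,h(-L_T)$. Let $\sigma_i$ be the sign drawn on the first turn with $I_t=i$, or a fresh sign if there is no such turn. The $\sigma_i$ are independent and uniform, and
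$$\mathbb E[-L_T\mid\sigma]=\big(1-(1-1/T)^T\big)\sum_i\sigma_iv_i .$$
Jensen's inequality gives $G_T\ge K_T/2$.

Next take every $v_t$ equal to a vector $v$ with $h(v)+h(-v)=D$. This gives $K_T\ge(D/2)\,\mathbb E|\sum_t\varepsilon_t|\ge D\sqrt T/3$, and also $D\le2K_1$.

Finally, let $y^*$ minimise $\overline\ell\cdot x$. Follow-The-Leader plays a minimiser $x_{t+1}$ of $L_t\cdot x$, so
$$\overline\ell\cdot(x_{t+1}-y^*)\le(\overline\ell-L_t/t)\cdot(x_{t+1}-y^*).$$
The right side has expectation at most $2K_t/t$. Hence $\overline R_T\le D+4\rho\sqrt T$. Now use $D\le2\rho$ and add the gap. ■

Say $v_1,\dots,v_m\in\mathcal L$ are *$\gamma$-shattered* if there are numbers $r_1,\dots,r_m$ with the following property. For every $\sigma\in\{\pm1\}^m$, some $x\in X$ has $\sigma_i(v_i\cdot x-r_i)\ge\gamma$ for all $i$. A version of the next lemma appears in Srebro et al. (2010).

**Lemma 3** If $\gamma>K_T/T$, then every $\gamma$-shattered set has at most $4K_T^2/(T\gamma^2)$ elements.

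**Proof** Suppose the set has $m$ elements. If $m\ge T$ then $K_T\ge\gamma T$, a contradiction. So $q=\lfloor T/m\rfloor\ge T/2m$. Repeat each vector $q$ times and pad with zeros. Let $s_i$ be the sum of the signs attached to $v_i$. Shattering gives $h(\sum_is_iv_i)\ge\sum_is_ir_i+\gamma\sum_i|s_i|$. Taking expectations, $K_T\ge\gamma m\sqrt{q/2}\ge\gamma\sqrt{mT}/2$. ■

To turn this into a covering bound we use the following special case of the entropy theorem of Rudelson and Vershynin (2006, Section 5).

**Theorem 1** Let $a,\gamma_0>0$. Suppose that for every $\gamma\ge\gamma_0$, each $\gamma$-shattered set has at most $a/\gamma^2$ elements. Then for every probability measure $\nu$ on $\mathcal L$ there is a set $Y\subset X$ with $\log|Y|\le Ca/\gamma_0^2$, such that each $x\in X$ has some $y\in Y$ with
$$\int(\ell\cdot(x-y))^2\,d\nu(\ell)\le C\gamma_0^2 .$$

We also need two maximal inequalities. If $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2s^2/2}$ for all real $\lambda$ and all $i\le m$, then
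$$\mathbb E\max_iZ_i\le s\sqrt{2\log m},\qquad\mathbb E\max_iZ_i^2\le Cs^2\log(2m).\tag{1}$$
The first needs the hypothesis only for $\lambda\ge0$. We apply (1) to martingales with bounded increments, to sums of random signs, and to centred Lipschitz functions of Gaussian vectors. See Vershynin (2018) for these facts and for the inequalities of Dudley and Sudakov used later.

## 4. Symmetric Loss Sets

We cover $X$ in the metric given by the covariance of the adversary's martingale. The i.i.d problem controls the size of the cover, and the dimension controls the rounding error.

**Lemma 4** Suppose $0\in X$. Let $S=\xi_1+\dots+\xi_T$ be a sum of martingale differences in $\mathcal L$. Then
$$\mathbb E\,h(S)^2\le CD\,K_T\sqrt{dT}.$$

**Proof** The case $D=0$ is trivial, so rescale to get $D=1$. Then $|\ell\cdot x|\le1$ on $\mathcal L\times X$, and $0\le h(S)\le T$. Put $\rho=K_T/\sqrt T$, which is at least $1/3$ by Lemma 2. We must show $\mathbb E\,h(S)^2\le C\rho\sqrt d\,T$. This is immediate if $T\le\rho\sqrt d$.

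Otherwise $\gamma_0=\sqrt\rho\,d^{-1/4}$ exceeds $K_T/T$. Let $\nu$ be the average of the laws of $\xi_1,\dots,\xi_T$, and let $A=\int\ell\ell^\top d\nu$. By Lemma 3 and Theorem 1 there is a set $Y\subset X$ with $\log|Y|\le C\rho\sqrt d$ that approximates each point of $X$ to within $C\gamma_0$ in the seminorm $\|\cdot\|_A$.

Martingale differences are orthogonal, so $\mathbb E[SS^\top]=TA$. Hence $S$ lies in the range of $A$ almost surely, and $\mathbb E\|S\|_{A^+}^2\le Td$, where $A^+$ is the pseudo-inverse. Cauchy-Schwarz gives
$$h(S)\le\max_{y\in Y}|S\cdot y|+C\gamma_0\|S\|_{A^+}.$$
Each $S\cdot y$ is a sum of $T$ martingale differences bounded by 1. So (1) gives
$$\mathbb E\,h(S)^2\le CT\log(2|Y|)+C\gamma_0^2Td\le C\rho\sqrt d\,T.\qquad\blacksquare$$

**Theorem 2** Under Assumptions 1 and 2, for every $T\ge1$ we have
$$V_T\le C\min\Big\{DT,\ \sqrt{D\,G_T\sqrt{dT}}\Big\}.$$
In particular $G_T\le V_T^{\rm iid}\le V_T\le Cd^{1/4}G_T$.

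**Proof** The bound $V_T\le DT$ is trivial. Translate so that $0\in X$. Lemmas 1 and 4 give $V_T^2\le CDK_T\sqrt{dT}$, and Lemma 2 gives $K_T\le2G_T$. For the last claim, Lemma 2 also gives $D\sqrt T\le6G_T$. ■

## 5. Examples

We now show that Theorem 2 is tight, that it remains nearly tight for dual norm balls, and that it fails without symmetry. The first two examples come from one construction.

Fix $n\ge1$. A *node* is a string $w$ of signs with length $|w|\le n$. It is *internal* if $|w|<n$. Write $w_{<j}$ for its first $j-1$ signs. Attach a vector $g_u\in\mathbb R^{n^2}$ to each internal node $u$, and define
$$x_w=\sum_{j\le|w|}w_j\,g_{w_{<j}},\qquad h_0(v)=\max_w|v\cdot x_w| .$$

A *segment* is a path from a node $u$ down to a proper descendant $w$. Its *vector* is $x_w-x_u$. It *uses* all the nodes on the path except $w$. Segments are *disjoint* if they use disjoint sets of nodes.

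**Lemma 5** The vectors $g_u$ can be chosen so that the following hold, with absolute constants $C$ and $C_0$.

(a) Each $\|g_u\|_2\le C$, and $\sum_u2^{-|u|}\|g_u\|_2^2\ge n/2$.

(b) For all real coefficients $a_u$ we have $\mathbb E\,h_0(\sum_ua_u\varepsilon_ug_u)\le C\|a\|_2$.

(c) Let $0\preceq B\preceq I$ with $\operatorname{tr}B\le2n$. There are no $n^2$ disjoint segments whose vectors $y$ all satisfy $\|y\|_B^2>C_0$.

**Proof** Draw the $g_u$ independently from $N(0,I/n^2)$. Gaussian concentration and (1) give
$$\mathbb E\max_u\|g_u\|_2^2\le C,\qquad\mathbb E\max_w\|x_w\|_2\le C\sqrt n.\tag{2}$$

*Part (a).* The variable $n^{-1}\sum_u2^{-|u|}\|g_u\|_2^2$ is a convex combination of variables with mean 1 and second moment at most 3. By the Paley-Zygmund inequality it is at least $1/2$ with probability at least $1/12$.

*Part (b).* For an array $F(u,w)$ define the norm
$$N(F)=\sup_{\|a\|_2\le1}\mathbb E_\varepsilon\max_w\Big|\sum_ua_u\varepsilon_uF(u,w)\Big| .$$
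We show that $\mathbb E\,N(F)\le C$ for $F(u,w)=g_u\cdot x_w$. Let $\chi_w(u)=\sigma$ if $w$ begins with the string $u$ followed by the sign $\sigma$. Let $\chi_w(u)=0$ if $u$ is not a proper prefix of $w$. Then $F=F_1+F_2$, where
$$F_1(u,w)=\chi_w(u)\|g_u\|_2^2,\qquad F_2(u,w)=\sum_{u'\ne u}\chi_w(u')\,g_u\cdot g_{u'} .$$

For each fixed $\sigma$, the family of sets $\{u:\chi_w(u)=\sigma\}$ has VC dimension at most 1. Indeed, if $u\sigma$ is a prefix of $u'\sigma$, then every set containing $u'$ contains $u$. If neither is a prefix of the other, then no set contains both. Dudley's bound for VC classes therefore gives $N(F_1)\le C\max_u\|g_u\|_2^2$.

For $F_2$ we use the standard decoupling argument. Let $(g_u')$ be an independent copy of $(g_u)$, and put $F'(u,w)=g_u'\cdot x_w$. For a set $J$ of internal nodes put
$$F_J(u,w)=\mathbf 1[u\in J]\sum_{u'\notin J}\chi_w(u')\,g_u\cdot g_{u'} .$$
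If $J$ is uniformly random then $F_2=4\,\mathbb E_JF_J$. For fixed $J$, the array $F_J$ has the same law as the conditional expectation of $F'$ given $(g_u')_{u\in J}$ and $(g_u)_{u\notin J}$. So Jensen's inequality gives $\mathbb E\,N(F_2)\le4\,\mathbb E\,N(F')$.

Now condition on $(g_u)$ and apply Lemma 6 of the Appendix to the points $\pm x_w$. Together with (2) this gives
$$\mathbb E\,N(F')\le\frac C{\sqrt n}\,\mathbb E\max_w\|x_w\|_2\le C .$$

*Part (c).* Fix $n^2$ disjoint segments, and let $Y$ be the square matrix whose columns are their vectors. Then $Y$ is a standard Gaussian matrix $\Gamma$ with each column multiplied by a number at most $n^{-1/2}$. Put
$$f(Y)=\sup_B\sqrt{\operatorname{tr}(Y^\top BY)},$$
with the supremum over the matrices in (c).

The seminorm $f$ is at most the Frobenius norm, so $f(Y)$ is an $n^{-1/2}$-Lipschitz function of $\Gamma$. Also $f(Y)\le\sqrt{2n}\,\|Y\|_{\rm op}$ and $\mathbb E\|\Gamma\|_{\rm op}\le2n$, so $\mathbb Ef(Y)\le3n$. There are at most $4^n$ segments, and hence at most $4^{n^3}$ families. By (1), the maximum of $f$ over all families has expectation at most $Cn$. Whenever this maximum is at most $\sqrt{C_0}\,n$, part (c) holds. If no family exists there is nothing to prove.

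By Markov's inequality we can choose the constants so that (b), (c) and the first half of (a) each fail with probability at most $1/100$. Since $3/100<1/12$, some realisation has all the required properties. ■

From now on the vectors $g_u$ are fixed as in Lemma 5.

### 5.1 The Exponent 1/4 is Necessary

**Theorem 3** Let $d,T,k$ be integers with $1\le k\le\min\{d,T\}$. There are symmetric polytopes $X,\mathcal L\subset\mathbb R^d$ with $D\le1$ and the following two properties.

(i) Follow-The-Leader has $\mathbb E[R_t]\le C\sqrt{kt}$ for every $t$ and every i.i.d sequence in $\mathcal L$. In particular $G_T\le C\sqrt{kT}$.

(ii) The minimax adversarial regret satisfies $V_T\ge c\min\{T,(kd)^{1/4}\sqrt T\}$.

Given (i), the bound in (ii) matches Theorem 2. Taking $k=1$ and $T\ge\sqrt d$ gives $V_T\ge cd^{1/4}V_T^{\rm iid}$.

**Proof** First consider the domain $\operatorname{conv}\{\pm x_w\}$ and the loss set $\operatorname{conv}\{\pm g_u\}$ in $\mathbb R^{n^2}$. Here $h=h_0$.

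By convexity, $K_t$ is attained when each $v_i$ is one of the vectors $\pm g_u$. Then $\sum_i\varepsilon_iv_i=\sum_us_ug_u$, where the $s_u$ are independent and symmetric with $\sum_u\mathbb Es_u^2=t$. Conditioning on the values $|s_u|$ and applying Lemma 5(b) gives
$$K_t\le C\sqrt t .\tag{3}$$

Next let $t\ge n$, and let $q\ge t/3n$ be the largest odd integer not exceeding $t/n$. We build a martingale in $n$ stages of $q$ turns each, padded with zeros. In stage $j$ the increments are independent signs times $g_{w_{<j}}$. Let $s_j$ be the sum of these signs, and put $w_j=\operatorname{sign}(s_j)$. The final sum is $S=\sum_j|s_j|w_jg_{w_{<j}}$.

The string $w$ is uniform and independent of the values $|s_j|$. Hence $\mathbb E[S\mid w]=\mathbb E|s_1|\,x_w$. The terms of $x_w$ are martingale differences, so $\mathbb E\|x_w\|_2^2=\sum_u2^{-|u|}\|g_u\|_2^2\ge n/2$. Therefore
$$M_t\ge\mathbb E\,h_0(S)\ge\mathbb E[S\cdot x_w]\ge\sqrt{q/2}\cdot\frac n2\ge c\sqrt{nt}.\tag{4}$$

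Now put $n=\min\{\lfloor\sqrt{d/k}\rfloor,\lfloor T/k\rfloor\}$, and place $k$ copies of this problem in orthogonal subspaces of $\mathbb R^d$. Let $X$ be the product of the domains, and let $\mathcal L$ be the convex hull of the loss sets. Then $h$ is the sum of $k$ copies of $h_0$.

Each vertex of $\mathcal L$ belongs to one copy. So (3) gives
$$K_t\le C\max_{t_1+\dots+t_k=t}\sum_i\sqrt{t_i}\le C\sqrt{kt},\qquad D\le2K_1\le C.$$
Lemma 2 now gives (i). Running the martingale for $\lfloor T/k\rfloor$ turns in each copy gives $M_T\ge c\sqrt{knT}$ by (4). Lemma 1 and the choice of $n$ give (ii). Finally, rescale $X$ by a constant to get $D\le1$. ■

### 5.2 Dual Norm Balls Do Not Remove the Separation

In Theorem 3 the loss set was chosen separately from the domain. It is more common to fix a norm and allow every loss vector in its unit ball. This admits many more i.i.d distributions, and all of them must be controlled.

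The *type 2 constant* $\tau$ of a norm is the least number such that
$$\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|^2\le\tau^2\sum_i\|v_i\|^2$$
for all finite sequences of vectors.

**Theorem 4** For each $d\ge2$ there is a norm on $\mathbb R^d$ with $\tau\le C\sqrt{\log d}$ and the following property. Let $\mathcal L$ be its unit ball and $X$ the dual unit ball. Then Follow-The-Leader has $\mathbb E[R_T]\le C\sqrt{T\log d}$ on every i.i.d sequence in $\mathcal L$, while $V_T\ge cd^{1/4}\sqrt T$ for all $T\ge\sqrt d$.

**Proof** Put $n=\lfloor\sqrt d\rfloor$, regard $\mathbb R^{n^2}$ as a subspace of $\mathbb R^d$, and define
$$\|v\|=\max\{\|v\|_2,\ h_0(v)\}.$$
Lemma 5(a) and (b) give $\|g_u\|\le C$. So the martingale in (4), divided by a constant, has increments in $\mathcal L$. Since $h=\|\cdot\|\ge h_0$, Lemma 1 gives the lower bound on $V_T$. By Lemma 2 it only remains to bound $\tau$.

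Let $\sum_i\|v_i\|^2\le1$ and $S=\sum_i\varepsilon_iv_i$. We have $\mathbb E\|S\|_2^2\le1$, so it is enough to bound $\mathbb E\,h_0(S)^2$. For this we may project the $v_i$ onto $\mathbb R^{n^2}$.

The matrix $A=\sum_iv_iv_i^\top$ has trace at most 1. Let $P$ project onto its top $n$ eigenvectors, and put $A'=(I-P)A$. Then $0\preceq A'\preceq I/n$. So $B=P+nA'$ satisfies the conditions of Lemma 5(c). Call a segment *heavy* if its vector $y$ has $\|y\|_B^2>C_0$.

We build a set $W$ of nodes, starting with the root alone. While the remaining tree contains a heavy segment, choose one whose top node $u$ is as deep as possible. Add both children of $u$ to $W$, and delete all proper descendants of $u$.

After this step $u$ is a leaf and the other nodes used by the segment are gone. Hence the chosen segments are disjoint, and Lemma 5(c) gives $|W|\le2n^2$.

We claim that every node $w$ has some $w'\in W$ with $\|x_w-x_{w'}\|_B^2\le C_0$. If $w$ is never deleted, take $w'$ to be the root. If $w$ is deleted below $u$, take $w'$ to be the child of $u$ on the path to $w$. Then either $w'=w$, or the segment from $w'$ to $w$ was present at that step and has a deeper top than $u$, so it is not heavy. This proves the claim.

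Write $y_w=x_w-x_{w'}$, and split
$$S\cdot x_w=S\cdot x_{w'}+S\cdot Py_w+S\cdot(I-P)y_w .$$
We bound the three terms as $w$ varies.

- The first ranges over at most $2n^2$ sums of random signs, each with variance $\sum_i(v_i\cdot x_{w'})^2\le1$.
- The second is at most $\sqrt{C_0}\,\|S\|_2$ in absolute value.
- The third ranges over at most $2^{n+1}$ sums of random signs, each with variance $\|y_w\|_{A'}^2\le C_0/n$.

Applying (1) to the first and third terms gives $\mathbb E\,h_0(S)^2\le C\log(2n)$. ■

### 5.3 Symmetry is Necessary

**Theorem 5** Let $n\ge2$, $d=4n+1$ and $T=n^4$. Let $\mathcal L$ be the probability simplex in $\mathbb R^d$. There is a polytope $X$ with $G_T\le C\sqrt{n\log n}$ and $V_T\ge n/4$.

**Proof** Call the vertices of $\mathcal L$ *outcomes*. For each $i\le n$ and each sign $\sigma$ there is a *probe* $(i,\sigma)$ and a *pin* $(i,\sigma)$. The remaining outcome is neutral. Put $\alpha=n^{-3}$. For $b\in\{-1,0,1\}^n$ define vectors $\pi_b$ and $\lambda_b$ by
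$$\pi_b(\text{pin }(i,\sigma))=2n\alpha(1-\sigma b_i),\qquad\lambda_b(\text{probe }(i,\sigma))=\frac{1-\sigma b_i}2\,\mathbf 1[b_1\cdots b_{i-1}\ne0],$$
with all other coordinates zero. Let $X$ be the convex hull of the vectors $\pi_b+\lambda_b$ and $\pi_b+\alpha\mathbf 1$.

*The adversary.* Suppose the signs $w_1,\dots,w_{i-1}$ have been chosen. Draw each probe $(i,\pm1)$ with probability $\alpha/2$, each pin $(j,w_j)$ for $j<i$ with probability $1/2n$, and otherwise the neutral outcome. When the probe $(i,\sigma)$ occurs, put $w_i=\sigma$ and move on to $i+1$. After $n$ probes, play only the neutral outcome.

Any sign vector $b$ extending $w$ gives an action $\pi_b+\lambda_b$ with total loss zero. On the other hand, until the last probe every action has conditional expected loss at least $\alpha/2$. This is clear for $\pi_b+\alpha\mathbf 1$. For $\pi_b+\lambda_b$, the pins cost at least $\alpha$ if $b_j\ne w_j$ for some $j<i$, and otherwise the probes cost $\alpha/2$. So the expected regret is at least half the expected number of probes. Hence
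$$V_T\ge\tfrac12\,\mathbb E\min\{n,\operatorname{Bin}(T,\alpha)\}\ge\tfrac12\big(n-\sqrt n/2\big)\ge n/4 .$$

*The gap.* By Jensen's inequality we may assume the i.i.d losses are outcomes. Let $p$ be their law and $\hat p$ their empirical distribution, and put $m=\min_{x\in X}p\cdot x$. Write $\lambda_b^j$ for $\lambda_b$ with the probes of index greater than $j$ set to zero. Call a sign string $u$ of length $j$ *good* if $p\cdot(\pi_b+\lambda_b^j)\ge m$ for all $b$ beginning with $u$.

Of two strings of length $j$ that differ only in the last sign, at least one is good. Otherwise take a violating vector for each, say $b$ and $b'$, and set their $j$th entries to zero. The two resulting actions sum to $\pi_b+\lambda_b^j+\pi_{b'}+\lambda_{b'}^j$. So one of them has expected loss below $m$, which is impossible.

Hence there is a string $w^*\in\{\pm1\}^n$ such that flipping the last sign of any nonempty prefix gives a good string. Given $b$, let $j$ be the first index where it differs from $w^*$, with $j=n$ if there is none. Put $\eta_b=\lambda_b^j$. There are at most $2n+1$ such vectors.

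We have $\eta_b\le\lambda_b$ and $p\cdot(\pi_b+\eta_b)\ge m$. The second inequality follows from goodness if $b_j=-w_j^*$, and from $\eta_b=\lambda_b$ otherwise. We also have $p\cdot\pi_b+\alpha\ge m$. Scale $\eta_b$ down to a vector $f_b\le\eta_b$ with $p\cdot f_b=\min\{\alpha,p\cdot\eta_b\}$. Then $m\le p\cdot(\pi_b+f_b)$. Considering both kinds of action gives
$$m-\min_{x\in X}\hat p\cdot x\le\max_b\,(p-\hat p)\cdot\pi_b+\max_b\big[(p-\hat p)\cdot f_b\big]_+ .$$

The first term has expectation at most $4n\alpha\,\mathbb E\|p-\hat p\|_1\le4n\alpha\sqrt{d/T}$. For the second, a variable $Z\in[0,1]$ with mean at most $\alpha$ satisfies $\mathbb Ee^{s(\mathbb EZ-Z)}\le e^{s^2\alpha/2}$ for $s\ge0$. So by (1) the second term has expectation at most $\sqrt{2\alpha\log(2n+2)/T}$. Multiplying by $T=n^4$ gives $G_T\le C\sqrt{n\log n}$. ■

## 6. Variants of the Main Theorem

The first variant concerns normed spaces. The *martingale type 2 constant* $\mu$ of a norm is the least number such that $\mathbb E\|\sum_t\xi_t\|^2\le\mu^2\sum_t\mathbb E\|\xi_t\|^2$ for all finite square-integrable martingale difference sequences.

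**Theorem 6** Every norm on $\mathbb R^d$ satisfies $\mu^2\le C\tau\sqrt d$. For $d\ge2$, the supremum of $\mu/\tau$ over all norms on $\mathbb R^d$ lies between $cd^{1/4}/\sqrt{\log d}$ and $Cd^{1/4}$.

**Proof** Normalise so that $\sum_t\mathbb E\|\xi_t\|^2=1$. Put $S=\sum_t\xi_t$ and $A=\mathbb E[SS^\top]=\sum_t\mathbb E[\xi_t\xi_t^\top]$. Then $A$ lies in the convex hull of the compact set $\{vv^\top:\|v\|=1\}$. So $A=\sum_iv_iv_i^\top$ for finitely many vectors with $\sum_i\|v_i\|^2=1$.

For independent standard normal $z_i$, conditioning on the $|z_i|$ gives $\mathbb E\|\sum_iz_iv_i\|\le\tau$. By Sudakov's inequality, the dual ball has a $\delta$-net $Y$ in $\|\cdot\|_A$ with $\log|Y|\le C\tau^2/\delta^2$.

For $p\ge2$ the $p$-norm has martingale type 2 constant at most $\sqrt{p-1}$ (see Pinelis, 1994). Apply this to $(S\cdot y)_{y\in Y}$ with $p=2+\log|Y|$. This gives $\mathbb E\max_{y\in Y}(S\cdot y)^2\le C(1+\log|Y|)$. Rounding to the net as in Lemma 4,
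$$\mathbb E\|S\|^2\le C(1+\tau^2/\delta^2)+2\delta^2d .$$
Take $\delta^2=\tau/\sqrt d$. Since $\tau\ge1$, both upper bounds follow.

For the lower bound take the norm of Theorem 4. By (4) it has $\mu\ge cd^{1/4}$. ■

The second variant returns to the setting of Anderson and Leith (2022), where the optimal action is unique. Let $X$ be a polytope with $D\le1$, and suppose $K_t\le\rho\sqrt t$ for all $t$. Let $\ell_t=\overline\ell+\xi_t$, where now it is the noise $\xi_t$ that lies in $\mathcal L$. Suppose one vertex beats every other vertex by at least $\Delta>0$ under $\overline\ell$.

**Theorem 7** In this setting the gap at every horizon is at most $C\rho^2/\Delta$ for centred i.i.d noise, and at most $C\rho\sqrt d/\Delta$ for martingale difference noise. For each $d\ge2$ and $\Delta\le c$ there is such a problem with $\rho\le C$ in which martingale difference noise gives a gap of at least $c\sqrt d/\Delta$ at some horizon.

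**Proof** Translate the optimal vertex to the origin, and put $S=-\sum_t\xi_t$. The gap is
$$\mathbb E\max_{v}\,(S-T\overline\ell)\cdot v\le\mathbb E\big[h(S)-T\Delta\big]_+\le\frac{\mathbb E\,h(S)^2}{4T\Delta},$$
where $v$ ranges over the vertices. Lemma 4 gives the martingale bound.

For i.i.d noise, symmetrisation gives $\mathbb E\,h(S)\le2\rho\sqrt T$. Changing one $\xi_t$ changes $h(S)$ by at most $2D\le4\rho$. So the Efron-Stein inequality bounds the variance by $C\rho^2T$, and the i.i.d bound follows.

For the example put $n=\lfloor\sqrt{d-1}\rfloor$. Take the domain $\operatorname{conv}(\{0\}\cup\{(\pm x_w,1)\})$ and the mean $\overline\ell=(0,\Delta)$. Take the noise set $\operatorname{conv}\{(\pm g_u,0)\}$, rescaled by a constant so that $D\le1$. Then $\rho\le C$ by (3). By (4) there is an absolute constant $c_1>0$ such that, for $T\ge n$, some martingale gives a gap of at least $c_1\sqrt{nT}-T\Delta$. For $\Delta\le c_1/2$, choose $T=\lfloor c_1^2n/(4\Delta^2)\rfloor$ to get a gap of at least $cn/\Delta$. ■

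Finally, Theorem 2 extends to convex losses with subgradients in $\mathcal L$. Linearising bounds their minimax adversarial regret by $V_T$. Linear losses are a special case, so their minimax i.i.d expected regret is at least $G_T$. Hence the ratio is again at most $Cd^{1/4}$. We do not claim that our examples prove tightness for convex losses.

## 7. Summary and Conclusions

For online linear optimisation with full information and a symmetric loss set, the worst-case gap between expected regret and pseudo-regret determines the adversarial minimax regret to within a factor of order $d^{1/4}$, and no smaller order is possible. Lower bounds built from i.i.d sequences can therefore miss a polynomial factor in the dimension, even for dual norm balls. With a unique optimal action, replacing i.i.d noise by martingale noise from the same set can multiply the largest gap over all horizons by a factor of order $\sqrt d$.

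Three questions remain. We do not know whether the factor $\sqrt{\log d}$ in Theorem 4 can be removed. For loss sets that are not symmetric we have only a lower bound on the largest ratio. Lastly, Theorem 2 relies on minimax duality, so it does not supply an efficient algorithm.

## Appendix

The next lemma bounds what can be gained by choosing the coefficients of a random sum after seeing its Gaussian terms. The proof uses the transportation inequality of Talagrand (1996). This says that a law with relative entropy $H$ with respect to $N(0,s^2I)$ can be coupled to that Gaussian with mean squared distance at most $2s^2H$. We apply it one vector at a time, following the coupling method of Marton (1986).

**Lemma 6** Let $h(v)$ be the maximum of $v\cdot x$ over a fixed set of at most $2^{n+2}$ points $x\in\mathbb R^{n^2}$, each of Euclidean length at most $r$. Let $m=2^n-1$, and let $g_1,\dots,g_m$ be independent with law $N(0,I/n^2)$. Then
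$$\mathbb E\sup_{\|a\|_2\le1}\mathbb E_\varepsilon\,h\Big(\sum_{i=1}^ma_i\varepsilon_ig_i\Big)\le\frac{Cr}{\sqrt n}.$$

**Proof** A *profile* is a sequence $\kappa=(k_0,\dots,k_{n-1})$ of nonnegative integers with sum at most $3n$. There are at most $16^n$ profiles. Each defines weights $p_i=k_j/(n2^j)$ for $2^j\le i<2^{j+1}$, and these satisfy $\sum_ip_i\le3$.

Given $a$, choose a permutation $\pi$ that makes $|a_{\pi(i)}|$ nonincreasing. Then $\sum_j2^ja_{\pi(2^j)}^2\le2$. So $k_j=\lceil n2^ja_{\pi(2^j)}^2\rceil$ is a profile, and its weights satisfy $a_{\pi(i)}^2\le p_i$.

The expectation over signs is convex and even in each $a_i$, and so is nondecreasing in $|a_i|$. Hence the supremum in the lemma is at most
$$\max_{\pi,\kappa}\ \mathbb E_\varepsilon\,h\Big(\sum_i\sqrt{p_i}\,\varepsilon_ig_{\pi(i)}\Big).$$
Let $(\pi,\kappa)$ attain this maximum, with ties broken by a fixed rule, and put $Z_i=g_{\pi(i)}$.

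Condition on a value of $\kappa$ that has probability $q>0$. There are at most $2^{ni}$ choices for $\pi(1),\dots,\pi(i)$. So the conditional law of $(Z_1,\dots,Z_i)$ has density at most $2^{ni}/q$ with respect to the product Gaussian law. Its relative entropy is therefore at most $ni+\log(1/q)$.

Apply Talagrand's inequality to the law of each $Z_i$ given $Z_1,\dots,Z_{i-1}$, using fresh randomness for each coupling. This produces vectors $Y_i$ with law $N(0,I/n^2)$ given all earlier $Z$'s and $Y$'s. In particular the $Y_i$ are independent. The chain rule for relative entropy gives, for every $i$,
$$\sum_{i'\le i}\mathbb E\big[\|Z_{i'}-Y_{i'}\|_2^2\mid\kappa\big]\le\frac2{n^2}\big(ni+\log(1/q)\big).$$
Apply this at the end of each block $2^j\le i<2^{j+1}$ to get
$$\sum_ip_i\,\mathbb E\big[\|Z_i-Y_i\|_2^2\mid\kappa\big]\le\sum_j\frac{k_j}{n2^j}\cdot\frac2{n^2}\big(2^{j+1}n+\log(1/q)\big)\le\frac6{n^2}\big(2n+\log(1/q)\big).$$
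The mean of $\log(1/q)$ is the entropy of $\kappa$, which is at most $n\log16\le3n$. Hence $\mathbb E\sum_ip_i\|Z_i-Y_i\|_2^2\le30/n$.

Since $h$ is $r$-Lipschitz and the signs are independent of everything else,
$$\mathbb E\,h\Big(\sum_i\sqrt{p_i}\,\varepsilon_iZ_i\Big)\le\mathbb E\,h\Big(\sum_i\sqrt{p_i}\,\varepsilon_iY_i\Big)+r\sqrt{30/n}.$$
Given $\kappa$ and the signs, the sum on the right is a centred Gaussian with covariance at most $3I/n^2$. By (1) the first term on the right is at most $(\sqrt3\,r/n)\sqrt{2\log2^{n+2}}\le Cr/\sqrt n$. ■
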